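\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\makeatletter
\renewcommand{\paragraph}{\@startsection{paragraph}{4}{\z@}{\z@}{-\fontdimen2\font}{\normalfont\bfseries}}
\makeatother

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Perm}{\mathrm{Perm}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\one}{\mathbf 1}
\newcommand{\bW}{\overline W}
\newcommand{\cI}{\mathcal I}
\newcommand{\KL}{D_{\mathrm{KL}}}

\title[Sharp Contraction Basins for Projected Power Iterations]{Sharp Contraction Basins for Projected Power Iterations in Permutation Synchronization}
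\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We analyze the projected power method for synchronizing $n$ permutations of $m$ objects, when each pair is observed with probability $p$ and each observation is replaced by a uniform permutation with probability $1-\pi_0$. Huroyan and Lerman proved that one update contracts the block error of every estimate with a fixed majority of correct blocks, provided that $np\ge C\log n$ and $m=o(np\pi_0^2)$. We remove the degree condition and determine the dependence on $m$. On the majority basin, the contraction factor is $O(\Gamma)$, where $\Gamma=m\log m/(np\pi_0\log(1+m\pi_0))$. If $\Gamma$ is large and $\pi_0$ is small, this basin is not invariant. Below block error $\pi_0/(1+\pi_0)$, the factor is $O(1/(np\pi_0^2))$ for every $m$, and this radius is sharp for large $m$. We also find the exact exponent of the error floor. Consequently, once $np\pi_0^2$ exceeds a constant, the trajectory from a measurement-independent majority estimate reaches the floor with no restriction on $m$. A polynomial-time initializer gives the same guarantee for all $m\le e^n$.
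\end{abstract}

\maketitle

\section{Introduction}

Consider $n$ views of the same $m$ objects, where view $i$ lists the objects in an unknown order $P_i\in\Perm(m)$. In permutation synchronization one is given unreliable measurements of some of the products $P_iP_j^\top$. The task is to find $P_1,\dots,P_n$ up to a common relabeling. This is the basic model for making pairwise matches between images or shapes globally consistent \cite{HG,PKS}.

We work in the uniform corruption model. A pair is measured with probability $p$. The measurement is exact with probability $\pi_0$ and is a uniformly random permutation otherwise. The projected power method (PPM) multiplies the current estimate by the measurement matrix and rounds each block to the nearest permutation. All iterations use the same measurements, so a contraction bound can be iterated only if it covers estimates that depend on them. We ask for which estimates, and for which $m$, such a bound holds.

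\paragraph{Previous works}
The closest work is that of Huroyan and Lerman \cite{HL}. Let $\delta$ and $\delta^+$ be the aligned fractions of wrong blocks before and after an update, and put $\kappa=\min\{m\,np\pi_0^2,np\pi_0\}$. Assuming $np\ge C\log n$ and $m=o(np\pi_0^2)$, their main theorem gives, with high probability,
\begin{equation}\label{eq:HL}
\delta^+\le \frac{Cm}{np\pi_0^2}\,\delta+C\Bigl(e^{-c\kappa}+\frac{\log n}{n}\Bigr)
\quad\text{for all estimates with }\delta\le\tfrac12-\epsilon .
\end{equation}
They ask whether $m$ can be replaced by $\log m$ for a trajectory that reuses its measurements.

Chen and Cand\`es \cite{CC} had earlier analyzed projected power iterations for cyclic shifts. They obtained uniform contraction, a sharp recovery threshold for fixed $m$, and an extension to growing $m$. A cyclic shift is determined by one column, whereas a permutation carries about $m\log m$ nats. Our results show that this difference changes the answer. Liu, Yue, and So \cite{LYS} and Gao and Zhang \cite{GZ} give trajectory bounds for permutations under additive noise. For Gaussian noise, sharp error exponents appear in \cite{GZ,NZ}.

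Under uniform corruption, exact recovery is known for a semidefinite relaxation when $np\pi_0^2\ge C\log^4(nm)$ \cite{CGH}. It is known for spectral rounding when $p=1$ and $n\pi_0^2\ge C\log(nm)$ \cite{Ling}; see also \cite{SMAC}.

\paragraph{Main results}
Put $\mu=\min\{m,1/\pi_0\}$, so that $\kappa=\mu\,np\pi_0^2$, and define
\begin{equation}\label{eq:factors}
\Gamma:=\frac{m\log m}{np\pi_0\log(1+m\pi_0)}\le\frac{m}{np\pi_0^2},
\qquad
\gamma:=\frac{\log(1+\mu)}{\mu\,np\pi_0^2}\le\frac1{np\pi_0^2}.
\end{equation}
Our main theorem, Theorem~\ref{th:main}, assumes only that $\gamma$ is below a constant. On one event of probability $1-O(n^{-\beta})$, for any fixed $\beta$, every estimate satisfies
\[
\delta^+\le C\Gamma\delta+\xi\quad\text{if }\delta\le\tfrac12-\epsilon,
\qquad\quad
\delta^+\le C\gamma\delta+\xi\quad\text{if }\delta\le(1-2\epsilon)\frac{\pi_0}{1+\pi_0}.
\]
The floor $\xi$ does not depend on the estimate and has mean at most $e^{-c\kappa}$. The first bound contains \eqref{eq:HL} and allows bounded average degree. The second does not deteriorate as $m$ grows.

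Both basins are sharp (Theorem~\ref{th:converse}). If $\Gamma$ and $1/\pi_0$ exceed a large constant, some estimate with $99\%$ correct blocks is mapped to one with at least $98\%$ wrong blocks. If $m\gg np$, an estimate with error just above $\pi_0/(1+\pi_0)$ can be mapped out of the majority basin.

This answers the question of \cite{HL} in two parts. In the uniform bound \eqref{eq:HL}, $m$ can be replaced by $\log m$ when $m\le1/\pi_0$, but not in general. For a trajectory started from a measurement-independent majority estimate, $m$ can be removed altogether (Theorem~\ref{th:trajectory}). The same holds after a suitable spectral initialization, for all $m\le e^n$ (Corollary~\ref{cor:end}). Finally, Theorem~\ref{th:exponent} identifies the floor as $e^{-(1+o(1))\cI}$ for an explicit $\cI\asymp\kappa$. The exact-recovery threshold of PPM is therefore $\cI=\log n$.

\paragraph{Signal scales and scope}
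The quantity $\Gamma$ compares two exponents. Its numerator is the entropy of one wrong block. Its denominator is the large-deviation cost of making one corrupted score entry as large as the signal $np\pi_0$. We have $\Gamma\asymp\log m/(np\pi_0^2)$ for $m\le1/\pi_0$, and $\Gamma\asymp m/(np\pi_0)$ for $m\ge\pi_0^{-2}$. Our proof keeps the score decomposition and the read-$2$ concentration of \cite{HL}. It replaces their spectral and Frobenius bounds by a count of error patterns, in the spirit of the discrepancy estimates of \cite{FKS,FO}.

For example, let $p=1$. If $\pi_0=n^{-1/2}\log n$, then \eqref{eq:HL} requires $m=o(\log^2n)$, while $\Gamma\to0$ for all $m\le\sqrt n$. If $\pi_0=n^{-1/4}$ and $m=n$, then $np\pi_0^2\gg\log m$ and yet $\Gamma\to\infty$. In both cases $\gamma\to0$. The condition $\gamma\to0$ is also weaker than $\log m=o(\kappa)$, which \cite{HL} assume for a single step from an independent estimate.

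Our negative results concern one update and do not exclude a later return to the basin. Our initializer differs from the reference-block initializer of \cite{HL}, about which we make no new claim.

\paragraph{Structure of this paper}
Section~\ref{sec:setting} states the model and Section~\ref{sec:ppm} the algorithm. Section~\ref{sec:theory} treats independent estimates, uniform contraction and its sharpness, trajectories, and initialization, in that order.

\section{Mathematical Setting for Permutation Synchronization}\label{sec:setting}

Let $m\ge2$ and $p,\pi_0\in(0,1]$; all three may depend on $n$. The ground truth is a block column $P=(P_1,\dots,P_n)$ of $m\times m$ permutation matrices. For $i<j$, draw mutually independent variables $A_{ij}\sim\mathrm{Bernoulli}(p)$, $C_{ij}\sim\mathrm{Bernoulli}(\pi_0)$ and $U_{ij}\sim\mathrm{Unif}(\Perm(m))$. Set
\[
G_{ij}=A_{ij}C_{ij},\qquad W_{ij}=A_{ij}(1-C_{ij})U_{ij},\qquad L_{ij}=G_{ij}P_iP_j^\top+W_{ij}.
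\]
These arrays are extended to $i>j$ by transposition and vanish for $i=j$. We observe the symmetric $nm\times nm$ matrix $L$.

An \emph{estimate} is a block column $Q\in\Perm(m)^n$. Its \emph{block error} is
\[
\delta(Q):=\min_{R\in\Perm(m)}\frac1n\bigl|\{i:Q_iR\ne P_i\}\bigr|.
\]
We write $\langle X,Y\rangle=\tr(X^\top Y)$. The spectral norm is $\|\cdot\|$, the largest absolute entry is $\|\cdot\|_{\max}$, and $e_1,\dots,e_m$ are the standard basis vectors.

\section{Projected Power Method}\label{sec:ppm}

An \emph{update} of $Q$ is any estimate $Q^+$ such that
\[
Q_i^+\in\operatorname*{argmax}_{R\in\Perm(m)}\langle (LQ)_i,R\rangle\qquad\text{for all }i\in[n].
\]
Ties may be broken arbitrarily. A \emph{trajectory} is a sequence $Q^{(0)},Q^{(1)},\dots$ of successive updates, and $\delta_k:=\delta(Q^{(k)})$. We put $k_n:=\lceil\log_2n\rceil+1$.

The initializer uses a simpler rounding, which is the step of \cite{CC} applied to each column separately. Let $X$ be a block column whose $m\times m$ blocks have standard basis vectors as columns. A \emph{column update} replaces column $b$ of $X_i$ by $e_a$, where $a$ maximizes $((LX)_i)_{ab}$, simultaneously for all $i$ and $b$. Given $L$ and $p$, the initializer proceeds as follows.
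\begin{enumerate}
\item Obtain $\widetilde L$ from $L$ by setting to zero all measurements at vertices of degree above $20np$. Compute the projector $\widehat\Pi$ onto its leading $m$-dimensional eigenspace.
\item Round this eigenspace to sets $\widehat S_1,\dots,\widehat S_m\subseteq[n]\times[m]$ by Sinop's algorithm \cite{Sinop}. Let column $b$ of $X_i$ be $e_a$ if $(i,a)$ is the only point of $\widehat S_b$ in block $i$, and $e_1$ otherwise.
\item Perform $2k_n$ column updates. Replace each block that is not a permutation by $I$, and output the result as $Q^{(0)}$.
\end{enumerate}
The running time is polynomial in $n$ and $m$.

\section{Theoretical Analysis}\label{sec:theory}

\subsection{Definitions and Assumptions}

Replacing $L_{ij}$ by $P_i^\top L_{ij}P_j$ and $Q_i$ by $P_i^\top Q_i$ preserves the model and the notion of an update. We therefore take $P_i=I$ in all proofs. If $Q^+$ is an update of $Q$, then $Q^+R$ is an update of $QR$. Hence we may also assume that an estimate is optimally aligned, so that its \emph{error set} $T=\{j:Q_j\ne I\}$ has size $n\delta(Q)$.

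\begin{definition}[Scales and neighbor counts]
In addition to $\mu,\kappa,\gamma,\Gamma$, put
\[
\theta=p\pi_0,\quad \rho=p(1-\pi_0),\quad \lambda=np\pi_0,\quad
\Lambda(\delta)=\lambda\log\Bigl(1+\frac{m\pi_0}{\delta}\Bigr),\quad \Lambda=\Lambda(1).
\]
Let $\bW_{ij}=W_{ij}-\frac\rho m\one\one^\top$ for $i\neq j$, and let $\bW_{ii}=0$. For $T\subseteq[n]$, let $g_i(T)=\sum_{j\in T}G_{ij}$ and $a_i(T)=\sum_{j\in T}A_{ij}$.
\end{definition}

We fix $\epsilon\in(0,1/2)$ and $\beta\ge1$, and define
\[
\delta_\star:=(1-2\epsilon)\max\Bigl\{\frac{\pi_0}{1+\pi_0},\frac1{m^2}\Bigr\}\le\frac12-\epsilon .
\]
We also fix a positive tolerance $\eta\le\frac15\min\{\epsilon,\frac12-\epsilon\}$, with equality unless stated otherwise. In particular $\eta\le1/20$. The letters $c,C$ denote positive constants that depend only on the fixed parameters and may change from line to line.

\begin{assumption}[Signal scaling]\label{ass}
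We have $\gamma\le\gamma_0$, where $\gamma_0>0$ is sufficiently small in terms of $\epsilon$, $\beta$ and $\eta$.
\end{assumption}

Under this assumption the floor lies well inside the smaller basin:
\begin{equation}\label{eq:floor}
e^{-c\kappa}=(1+\mu)^{-c/\gamma}\le\frac{\eta}{4(1+\mu)^2}\le\frac{\delta_\star}4 .
\end{equation}

\subsection{Supporting Lemmas}

We repeatedly use the concavity bound
\begin{equation}\label{eq:concave}
\log(1+az)\ge a\log(1+z)\qquad(0\le a\le1,\ z\ge0).
\end{equation}
We also use Bennett's inequality in the following form. If $Z$ is a sum of independent centered variables, each bounded by $b$ in absolute value and with total variance at most $v$, then
\begin{equation}\label{eq:bennett}
\PP(Z\ge x)\le\exp\Bigl(-\frac x{2b}\log\Bigl(1+\frac{bx}v\Bigr)\Bigr).
\end{equation}

\begin{lemma}[Comparison of scales]\label{lem:scales}
The inequalities in \eqref{eq:factors} hold. Moreover, for $\delta\in(0,1]$,
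\[
\Lambda(\delta)\ge\frac\kappa2\log\frac e\delta,\qquad
\max\Bigl\{\frac1\kappa,\ \frac{\log m}{\Lambda},\ \frac{\log(e/\pi_0)}\lambda\Bigr\}\le3\gamma,\qquad
\gamma\le2\Gamma .
\]
\end{lemma}

\begin{proof}
The bounds in \eqref{eq:factors} follow from \eqref{eq:concave} with $a=\pi_0$ and from $\log(1+\mu)\le\mu$. Taking $a=\mu\pi_0$ gives $\Lambda(\delta)\ge\kappa\log(1+1/\delta)$, and $(1+1/\delta)^2\ge e/\delta$. Since $\mu\ge1$, we have $1/\kappa\le\gamma/\log2$.

If $\mu=m$, then $\Lambda\ge\kappa\log2$ gives $\log m/\Lambda\le\gamma/\log2$. Otherwise $\kappa=\lambda$ and $m\pi_0>1$. Then $m\le(1+\mu)(1+m\pi_0)$ gives $\log m/\Lambda\le\gamma/\log2+1/\kappa\le3\gamma$.

Next put $y=1/(\mu\pi_0)\ge1$. Then $\lambda=\kappa y$ and $\log(e/\pi_0)\le\log\mu+y$, so $\log(e/\pi_0)/\lambda\le\gamma+1/\kappa$. Finally, $\Lambda\le m\pi_0\lambda\le m\kappa$, so $\Gamma\ge\log m/\kappa\ge\gamma/2$.
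\end{proof}

Call a random set $B\subseteq[n]$ \emph{local} if the event $\{i\in B\}$ depends only on the variables attached to pairs containing $i$.

\begin{lemma}[Size of a local set]\label{lem:local}
Let $B$ be local. If $\PP(i\in B)\le q\le e^{-4}$ for all $i$, then
\[
\PP(|B|>8nq+2\beta\log n)\le n^{-\beta},\qquad \PP(|B|>n\sqrt q)\le n^{-1/2}.
\]
If instead $\PP(i\in B)\ge q$ for all $i$, then $\PP(|B|\le nq/2)\le e^{-nq/16}$.
\end{lemma}

\begin{proof}
Each pair affects at most two of the events. By \cite[Theorem~1.1]{GLSS}, either tail of $|B|/n$ beyond a level $z$ has probability at most $\exp(-\frac n2\KL(z\,\Vert\,\EE|B|/n))$, where $\KL$ is the binary relative entropy. This gives the last claim. In the first setting it gives $\PP(|B|\ge x)\le(enq/x)^{x/2}$ for $x\ge nq$, and the first claim follows. For the second, use Markov's inequality if $q\le1/n$. Otherwise the bound is $(e\sqrt q)^{n\sqrt q/2}\le e^{-\sqrt n/2}\le n^{-1/2}$.
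\end{proof}

The next lemma is the source of uniformity over estimates.

\begin{lemma}[Uniform control of error patterns]\label{lem:patterns}
Under Assumption~\ref{ass}, the following holds with probability at least $1-5n^{-\beta}$. Let $T\subseteq[n]$ and $\delta=|T|/n$. For $j\in T$, let $x_j$ be any standard basis vector and $Q_j$ any permutation matrix. Consider the inequalities
\begin{align}
g_i(T)&<(\delta+\eta)\lambda,\tag{A}\label{A}\\
\Bigl\|\sum\nolimits_{j\in T}\bW_{ij}\Bigr\|_{\max}&<\eta\lambda,\tag{B}\label{B}\\
\Bigl\|\sum\nolimits_{j\in T}\bW_{ij}x_j\Bigr\|_{\max}&<\eta\lambda,\tag{C}\label{C}\\
\Bigl\|\sum\nolimits_{j\in T}\bW_{ij}Q_j\Bigr\|_{\max}&<\eta\lambda,\tag{D}\label{D}\\
a_i(T)&<(\delta/\pi_0+\eta)\lambda.\tag{E}\label{E}
\end{align}
Each of \eqref{A}, \eqref{B} and \eqref{C} fails for at most $C\gamma|T|$ indices $i$, and so does \eqref{E} if $\delta\le\pi_0$. Inequality \eqref{D} fails for at most $C\Gamma|T|$ indices, and for at most $C\gamma|T|$ indices if $\eta\pi_0\le\delta\le m^{-2}$.
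\end{lemma}

\begin{proof}
The case $T=\varnothing$ is trivial. Fix $t=|T|\ge1$ and put $\ell=\log(en/t)$, so that $t\ell\ge\log n$.

\noindent\textbf{Step 1: A common form.}
Fix one of the five inequalities. A \emph{pattern} is a set $T$ of size $t$, together with the $x_j$ or $Q_j$ if they occur in it. There are at most $e^{t(\ell+h)}$ patterns, where $h=\log m$ for \eqref{C}, $h=m\log m$ for \eqref{D}, and $h=0$ otherwise.

For a given pattern, failure at $i$ forces one of $w$ sums $\sum_{j\in T\setminus\{i\}}f_{ij}$ to be at least $\eta\lambda$. Here $f_{ij}$ is a centered function of the variables on the pair $\{i,j\}$, with $|f_{ij}|\le1$ and variance at most $\sigma^2$. Put $\psi=\eta\lambda\log(1+\eta\lambda/(t\sigma^2))$. By \eqref{eq:concave}, the parameters are as follows.
\begin{itemize}
\item For \eqref{A}, $f_{ij}=G_{ij}-\theta$, $w=1$, $\sigma^2=\theta$, and $\psi\ge\eta^2\lambda\ell/2$.
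\item For \eqref{B}--\eqref{D}, $f_{ij}$ is an entry of the summand or its negative. Thus $w\le2m^2$, $\sigma^2=p/m$, and $\psi\ge\eta^2\Lambda(\delta)\ge\eta^2\Lambda$.
\item For \eqref{E}, $f_{ij}=A_{ij}-p$, $w=1$, $\sigma^2=p$, and $\psi\ge\eta^2\lambda\log(1+\pi_0/\delta)$. For $\delta\le\pi_0$ we also have $\ell=\log(e/\pi_0)+\log(\pi_0/\delta)\le3\log(e/\pi_0)\log(1+\pi_0/\delta)$.
\end{itemize}
In every case, Lemma~\ref{lem:scales} gives
\begin{equation}\label{eq:psi}
(\ell+\log w)/\psi\le C\gamma\le1/8 .
\end{equation}

\noindent\textbf{Step 2: The union bound.}
Let $s_0=8t(h+(\beta+3)\ell)/\psi$ and $s=\lceil s_0\rceil$. Fix a pattern, a set of $s$ indices, and one of the $w$ sums at each of these indices. Add the $s$ sums and group the terms by unordered pairs. The resulting summands are independent, are bounded by $2$, and have total variance at most $2st\sigma^2$. By \eqref{eq:bennett}, the total reaches $s\eta\lambda$ with probability at most $e^{-s\psi/4}$.

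We have $\binom ns\le e^{\max\{s,t\}\ell}$. By \eqref{eq:psi}, the probability that some pattern has $s$ failing indices is therefore at most
\[
e^{t(\ell+h)}e^{(s+t)\ell}w^se^{-s\psi/4}\le e^{t(2\ell+h)-s\psi/8}\le e^{-(\beta+1)t\ell}\le n^{-\beta-1}.
\]
Sum over $t$ and the five inequalities. Outside an event of probability $5n^{-\beta}$, every pattern has fewer than $s_0\le C(\gamma+h/\psi)t$ failing indices.

\noindent\textbf{Step 3: The entropy term.}
For \eqref{C}, $h/\psi\le C\log m/\Lambda\le C\gamma$. For \eqref{D}, $h/\psi\le Cm\log m/\Lambda(\delta)\le C\Gamma$, and $\gamma\le2\Gamma$. If $\eta\pi_0\le\delta\le m^{-2}$, then \eqref{eq:concave} with $a=\eta\pi_0/\delta$ gives $\Lambda(\delta)\ge\lambda a\log(1+m)$. In this range,
\[
\frac{m\log m}{\Lambda(\delta)}\le\frac{m\delta}{\eta\lambda\pi_0}\le\frac1{\eta m\lambda\pi_0}\le\frac1{\eta\kappa}\le C\gamma .\qedhere
\]
\end{proof}

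The floor comes from the local set
\[
B_0:=\Bigl\{i:\ g_i([n])\le(1-\eta)\lambda\ \text{ or }\ \Bigl\|\sum\nolimits_j\bW_{ij}\Bigr\|_{\max}\ge\eta\lambda\Bigr\}.
\]
Under Assumption~\ref{ass} we have $1/n\le1/\kappa\le\eta/2$. Hence \eqref{eq:bennett} and Lemma~\ref{lem:scales} give
\begin{equation}\label{eq:B0}
\PP(i\in B_0)\le e^{-c\lambda}+2m^2e^{-\eta^2\Lambda/2}\le e^{-c\kappa}.
\end{equation}

The \emph{gap at $b$} of a vector $z\in\mathbb R^m$ is $z_b-\max_{a\ne b}z_a$. If column $b$ of a matrix has positive gap at $b$ for every $b$, then $I$ is the unique solution of its assignment problem.

\begin{lemma}[Deterministic score gap]\label{lem:gap}
Let $x_1,\dots,x_n$ be standard basis vectors with $x_j=e_b$ for $j\notin T$, and let $\delta=|T|/n$. Let $i\notin B_0$ satisfy \eqref{A} and \eqref{B}. Then $\sum_jL_{ij}x_j$ has positive gap at $b$ in each of the following cases:
\begin{enumerate}
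\item[(i)] $\delta\le1/2-\epsilon$ and \eqref{C} holds at $i$;
\item[(ii)] $\delta\le(1-2\epsilon)\pi_0/(1+\pi_0)$ and \eqref{E} holds at $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Adding a multiple of $\one$ does not change the gap. Up to such a multiple, the indices outside $T$ contribute $g_i(T^c)e_b+\sum_{j\notin T}\bW_{ij}e_b$. Here $g_i(T^c)>(1-\delta-2\eta)\lambda$, and the entries of the sum are smaller than $2\eta\lambda$ in absolute value. This part therefore has gap larger than $(1-\delta-6\eta)\lambda$.

In case (i), the indices in $T$ lower the gap by at most $g_i(T)+2\eta\lambda$. More than $(1-2\delta-9\eta)\lambda>0$ remains. In case (ii), each observed neighbor in $T$ adds one basis vector, and so lowers the gap by at most one. More than $(1-\delta-\delta/\pi_0-7\eta)\lambda>0$ remains.
\end{proof}

The last lemma is needed only for initialization. Its proof combines a moment comparison with a scalar matrix, as in \cite{CC}, with the Kahn--Szemer\'edi argument \cite{FKS,FO}.

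\begin{lemma}[Spectral norm after trimming]\label{lem:norm}
Let $K=\pi_0I+\frac{1-\pi_0}m\one\one^\top$. If $np\ge1$ and $m\le e^n$, then $\|\widetilde L-p\one_n\one_n^\top\otimes K\|\le C\sqrt{np}$ with probability $1-O(n^{-1/2})$.
\end{lemma}

\begin{proof}
Let $D=20np$ and let $\widetilde A$ be the trimmed adjacency matrix. Put $Y_{ij}=C_{ij}I+(1-C_{ij})U_{ij}$, a permutation matrix with mean $K$. The matrix to be bounded equals $(\widetilde A-p\one_n\one_n^\top)\otimes K+N$, where $N_{ij}=\widetilde A_{ij}(Y_{ij}-K)$.

A vertex is trimmed with probability at most $e^{-D}$. By Lemma~\ref{lem:local}, at most $ne^{-D/2}\le10/p$ vertices are trimmed, except with probability $n^{-1/2}$. By \cite[Theorem~2.1]{LLV}, with probability at least $1-1/n$, deleting the edges at any $10/p$ or fewer vertices leaves an adjacency matrix within $C(\sqrt{np}+\sqrt{d'})$ of $\EE A$, where $d'$ is its maximum degree. Since $\|K\|=1$, this bounds the first term.

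Let $\sigma_{ij}=\sigma_{ji}$ be independent signs. Condition on $A$, symmetrize, and expand the trace over closed walks. The product of the signs along a walk has mean $0$ or $1$. The product of the $Y_{ij}$ has trace in $[0,m]$. Hence
\begin{equation}\label{eq:trace}
\EE[\tr N^{2n}\mid A]\le4^nm\,\EE_\sigma\tr(\widetilde A\circ\sigma)^{2n}\le4^nmn\,\EE_\sigma\|\widetilde A\circ\sigma\|^{2n},
\end{equation}
where $\circ$ is the entrywise product.

For each $V\subseteq[n]$, fix a $1/4$-net of the unit sphere of $\mathbb R^V$. This takes at most $10^n$ vectors in all. Then $\|\widetilde A\circ\sigma\|\le2\max_x|x^\top(A\circ\sigma)x|$, where $x$ ranges over the net for the set of untrimmed vertices. Call $(i,j)$ \emph{light} for $x$ if $|x_ix_j|\le\sqrt D/n$, and \emph{heavy} otherwise. By \eqref{eq:bennett}, for each $x$ the light part of the quadratic form exceeds $t\sqrt D$ in absolute value with probability at most $2(1+t)^{-tn/4}$. Its largest absolute value $Z$ over all the nets thus satisfies $\EE Z^{2n}\le(CD)^n$.

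For nonempty $S,T\subseteq[n]$, put $e(S,T)=\sum_{i\in S,j\in T}A_{ij}$, $\bar e=D|S||T|/n$ and $s=\max\{|S|,|T|\}$. For $z\ge2\bar e$, \eqref{eq:bennett} gives $\PP(e(S,T)\ge z)\le(z/\bar e)^{-z/8}$. A union bound yields an event $\mathcal H$, determined by $A$ and of probability at least $1-1/n$, on which all $S,T$ satisfy
\[
e(S,T)\le2\bar e\qquad\text{or}\qquad e(S,T)\log\frac{e(S,T)}{\bar e}\le Cs\log\frac{en}s .
\]
This property passes to $\widetilde A$. For a nonnegative symmetric matrix with this property and row sums at most $D$, \cite[Lemma~6.6]{CGJ} gives $\sum_{\rm heavy}\widetilde A_{ij}|x_ix_j|\le C\sqrt D$ for all unit vectors $x$. (For $D\ge n$ this is immediate, since $\sum_{\rm heavy}|x_ix_j|\le n/\sqrt D$.) Now \eqref{eq:trace} gives $\EE[\|N\|^{2n}\one_{\mathcal H}]\le mn(CD)^n$. Since $mn\le e^{2n}$, Markov's inequality completes the proof.
\end{proof}

\subsection{One-Step Recovery under Independent Estimates}

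An estimate that is independent of the measurements has a single error pattern, so no entropy term arises.

\begin{theorem}[One step from an independent estimate]\label{th:independent}
Let Assumption~\ref{ass} hold. Let $Q$ be independent of $(A_{ij},C_{ij},U_{ij})_{i<j}$, with $\delta(Q)\le1/2-\epsilon$. With probability at least $1-n^{-1/2}$, every update of $Q$ satisfies $\delta(Q^+)\le e^{-c\kappa}\le\delta_\star$.
\end{theorem}

\begin{proof}
Condition on $Q$ and let $T$ be its error set. Let $B$ consist of $B_0$ and the indices at which \eqref{A}, \eqref{B} or \eqref{D} fails. This set is local, and $\PP(i\in B)\le e^{-c\kappa}$ by the computation in \eqref{eq:B0}. Inequality \eqref{D} implies \eqref{C} for every column of $Q$. Hence Lemma~\ref{lem:gap}(i) gives $Q_i^+=I$ for $i\notin B$. Apply Lemma~\ref{lem:local} and \eqref{eq:floor}.
\end{proof}

For the update of the ground truth we can compute the exact exponent. Define
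\begin{gather}
M(t)=1+\frac{4x}{m-1}+\frac{4x^2}{m(m-1)},\qquad\text{where }x=\cosh(t/2)-1,\notag\\
F(t)=\lambda(1-e^{-t})-n\rho\,(M(t)-1),\qquad \cI:=\sup_{t\ge0}F(t).\label{eq:I}
\end{gather}

\begin{lemma}[Transpositions are the closest competitors]\label{lem:mgf}
Let $U$ be uniform on $\Perm(m)$ and let $R$ be a cycle of length $k\ge2$. Then $\EE\exp(t\langle U,R-I\rangle/k)\le M(t)$ for $t\ge0$, with equality if $k=2$. Moreover, for $u\ge0$,
\begin{equation}\label{eq:CLL}
\EE e^{u\langle U,R-I\rangle}\le\Bigl(1+\frac2m(\cosh2u-1)\Bigr)^{k/2}.
\end{equation}
\end{lemma}

\begin{proof}
The permanent inequality of Carlen, Lieb, and Loss \cite[Theorem~1.1]{CLL} states that $\EE\prod_af_a(U(a))\le\prod_a(\frac1m\sum_bf_a(b)^2)^{1/2}$ for nonnegative functions $f_a$. The matrix $R-I$ has $k$ nonzero rows, each with one entry $1$ and one entry $-1$. This gives \eqref{eq:CLL}.

Now put $u=t/k$. The base in \eqref{eq:CLL} is $\EE e^{2u\chi}$ for a random variable $\chi\in\{0,\pm1\}$. For $k\ge4$, Jensen's inequality bounds the right side by $(\EE e^{t\chi/2})^2=(1+2x/m)^2\le M(t)$.

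For $k\le3$, let $y=\cosh u-1$ and $\alpha_\pm=e^{\pm u}-1$, so that $\alpha_++\alpha_-=2y=-\alpha_+\alpha_-$. Expand $e^{u\langle U,R-I\rangle}=\prod(1+\alpha_\pm U_{ab})$, where the product runs over the entries $\pm1$ of $R-I$. A product of $l$ distinct entries of $U$ has mean $(m-l)!/m!$ if they lie in distinct rows and columns, and vanishes otherwise. For $k=2$ the expectation is $1+4y/m+(4y^2+4y)/(m(m-1))=M(t)$. For $k=3$ it is
\[
1+\frac{6y}m+\frac{12y^2+6y}{m(m-1)}+\frac{8y^3+12y^2}{m(m-1)(m-2)}\le1+\frac{6my+24y^2+8y^3}{m(m-1)}.
\]
In this case $x\ge9y/4$ and $2x^2+4x=\cosh t-1=4y^3+12y^2+9y$. Therefore
\[
m(m-1)(M(t)-1)=4(m-2)x+2(2x^2+4x)\ge9my+24y^2+8y^3 .\qedhere
\]
\end{proof}

For $R\ne I$, let $d(R)$ be the number of points moved by $R$, and put $V_i(R)=\langle\sum_jL_{ij},R-I\rangle/d(R)$.

\begin{proposition}[Exact one-step exponent]\label{prop:oracle}
We have $c\kappa\le\cI\le\kappa$. If $\gamma\to0$ and $\zeta\in(0,1/4)$ is fixed, then
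\[
\PP\Bigl(\max_{R\ne I}V_i(R)\ge-\zeta\lambda\Bigr)\le\exp\bigl(-(1-C\zeta\log(1/\zeta)-o(1))\,\cI\bigr).
\]
Here $c$ and $C$ are absolute. If also $\cI=o(n)$, then $\PP(V_i(\tau)\ge0)\ge e^{-(1+o(1))\cI}$ for every transposition $\tau$.
\end{proposition}

\begin{proof}
\noindent\textbf{Step 1: The function $F$.}
We have $M(t)-1\ge t^2/(2m)$ for all $t$, and $M(t)-1\le Ct^2/m$ for $t\le1$. Taking $t=c\mu\pi_0$ gives $\cI\ge c\kappa$. Clearly $\cI\le\lambda$. If $m\pi_0\le1$, then $\rho\ge p/2$ and $F(t)\le\lambda t-npt^2/(4m)$. In that case $\cI\le\kappa$, and the maximizer satisfies $t\lambda\le4\kappa$. If $m\pi_0>1$, then $\kappa=\lambda$, and restricting to $t\le\log(1/\zeta)$ lowers the supremum by at most $\zeta\kappa$. In both cases some $t\ge0$ satisfies
\begin{equation}\label{eq:t}
F(t)\ge\cI-\zeta\kappa,\qquad t\lambda\le4\kappa\log(1/\zeta).
\end{equation}

\noindent\textbf{Step 2: Short cycles.}
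Both $R-I$ and $d(R)$ are additive over the cycles of $R$. The maximum of $V_i$ is therefore attained at a single cycle. There are at most $m^k/k$ cycles of length $k$. Put $k_0=48\cI/(\zeta^2\Lambda)$. Since $\log m=o(\Lambda)$, there are at most $m^{k_0}=e^{o(\cI)}$ cycles of length at most $k_0$. For each of them, Lemma~\ref{lem:mgf} gives
\[
\PP(V_i(R)\ge-\zeta\lambda)\le e^{t\zeta\lambda}(1-F(t)/n)^{n-1}.
\]
By \eqref{eq:t}, their total contribution obeys the claimed bound.

\noindent\textbf{Step 3: Long cycles.}
Chernoff bounds give $\PP(a_i([n])>3np)\le e^{-np}$ and
\[
\PP\bigl(g_i([n])\le2\zeta\lambda\bigr)\le\exp\bigl(-(1-3\zeta\log(1/\zeta)-1/n)\lambda\bigr).
\]
Since $np\ge\lambda\ge\cI$, we may discard these two events. Condition on indicators $A_{ij},C_{ij}$ outside them. For a $k$-cycle $R$, the inequality $V_i(R)\ge-\zeta\lambda$ then forces $\langle\sum_jW_{ij},R-I\rangle\ge k\zeta\lambda$. Choose $e^{2u}=1+z$ with $z=\zeta m\pi_0/6$, and note that $\cosh2u-1\le uz$. By \eqref{eq:CLL} and \eqref{eq:concave}, the conditional probability is at most
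\[
\exp\bigl(-ku(\zeta\lambda-3npz/m)\bigr)=e^{-ku\zeta\lambda/2}\le e^{-k\zeta^2\Lambda/24}.
\]
For large $n$, the sum over all cycles longer than $k_0$ is at most $\sum_{k>k_0}e^{-k\zeta^2\Lambda/48}\le2e^{-\cI}$.

\noindent\textbf{Step 4: The lower bound.}
If $\rho=0$, then $\cI=\lambda$ and the probability equals $(1-\theta)^{n-1}$, as required. Suppose $\rho>0$. The variable $\Sigma=2V_i(\tau)$ is a sum of $n-1$ independent copies of a variable $Z\in\{-2,\dots,2\}$. With $w_z=n\PP(Z=z)$, we have $F(2u)=\sum_zw_z(1-e^{uz})$. At the maximizer $u>0$ we have $\sum_zw_zze^{uz}=0$, and so
\[
\cI=\sum_zw_z(1-e^{uz}+uze^{uz})\ge\frac{u^2}2\sum_{z<0}w_zz^2e^{uz}\ge\frac{u^2}6\sum_zw_zz^2e^{uz}.
\]
Tilt each summand by $e^{uZ}$, and call the resulting law $\PP^*$. Under $\PP^*$, the sum $\Sigma$ is centered and its variance $\sigma^2$ satisfies $u^2\sigma^2\le7\cI$ for large $n$.

If $\sigma^2\le1/2$, then $\PP^*(\Sigma=0)\ge1/2$. Otherwise $\EE^*\Sigma^4\le3\sigma^4+4\sigma^2\le11\sigma^4$, and H\"older's inequality gives $\PP^*(\Sigma\ge0)\ge1/44$. In both cases, Chebyshev's inequality yields $\PP^*(0\le\Sigma\le10\sigma)\ge1/100$. Undoing the tilt,
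\[
\PP(\Sigma\ge0)\ge\tfrac1{100}(1-\cI/n)^{n-1}e^{-10\sqrt{7\cI}}=e^{-(1+o(1))\cI}.\qedhere
\]
\end{proof}

\subsection{Basin-Uniform Contraction for Data-Dependent Estimates}

We now state the main result. It has no separate hypothesis on $np$ or on $m$.

\begin{theorem}[Uniform contraction on two basins]\label{th:main}
Let Assumption~\ref{ass} hold and put $\xi=|B_0|/n$. Then $\EE\xi\le e^{-c\kappa}$ and $\PP(\xi>e^{-c\kappa})\le n^{-1/2}$. With probability at least $1-6n^{-\beta}$, we have $\xi\le8e^{-c\kappa}+2\beta\log n/n$, and every estimate $Q$ and every update $Q^+$ of it satisfy
\begin{align}
\delta(Q^+)&\le C\,\Gamma\,\delta(Q)+\xi&&\text{if }\delta(Q)\le1/2-\epsilon,\label{eq:global}\\
\delta(Q^+)&\le C\,\gamma\,\delta(Q)+\xi&&\text{if }\delta(Q)\le\delta_\star.\label{eq:localbasin}
\end{align}
\end{theorem}

\begin{proof}
The bounds on $\xi$ follow from \eqref{eq:B0} and Lemma~\ref{lem:local}, after decreasing $c$. Work on the event of Lemma~\ref{lem:patterns}. Let $T$ be the error set of $Q$ and let $\delta=|T|/n\le1/2-\epsilon$.

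Suppose that $i\notin B_0$ satisfies \eqref{A}, \eqref{B} and \eqref{D}. Then Lemma~\ref{lem:gap}(i) applies to every column of $Q$, so $Q_i^+=I$. At most $|B_0|+C(\gamma+\Gamma)|T|$ indices are excluded. Since $\gamma\le2\Gamma$, this proves \eqref{eq:global}.

Now let $\delta\le\delta_\star$. If $\delta\le(1-2\epsilon)\pi_0/(1+\pi_0)$, use \eqref{E} and Lemma~\ref{lem:gap}(ii) in place of \eqref{D}. The conditions \eqref{A}, \eqref{B} and \eqref{E} involve only $T$. They therefore serve all $m$ columns at once, and at most $|B_0|+C\gamma|T|$ indices are excluded. In the remaining case we have $\eta\pi_0\le\delta\le m^{-2}$, so \eqref{D} itself fails for at most $C\gamma|T|$ indices. This proves \eqref{eq:localbasin}.
\end{proof}

\subsection{Sharpness of the Basins}

A wrong block can be chosen so that its corrupted measurements mislead many neighbors, each in a different entry. The next theorem shows that this effect accounts for both restrictions in Theorem~\ref{th:main}.

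\begin{theorem}[Failure of contraction]\label{th:converse}
Suppose that $\gamma\to0$ and that one of the following holds:
\begin{enumerate}
\item[(a)] $\delta\in(0,1/2-\epsilon]$ is fixed, and $\min\{\Gamma,1/\pi_0\}\ge C_\delta$ for a sufficiently large constant $C_\delta$;
\item[(b)] $m/(np)\to\infty$, and $\delta=(1+\epsilon)\pi_0/(1+\pi_0)\le1/2-\epsilon$.
\end{enumerate}
Then, with probability tending to one, there is an estimate $Q$ with $\delta(Q)\le\delta$ all of whose updates satisfy $\delta(Q^+)\ge1-\delta-o(1)$.
\end{theorem}

Thus, when $\gamma,\pi_0\to0$, the majority basin is invariant if $\Gamma$ is below one constant and is not invariant if $\Gamma$ is above another. Part (b) shows that $\pi_0/(1+\pi_0)$ is the exact radius of contraction that is valid for all $m$.

\begin{proof}
Fix a set $T$ of size $\lfloor\delta n\rfloor$. Our estimates will have $Q_j=I$ for $j\notin T$. By Lemma~\ref{lem:scales}, $\lambda\ge\kappa\to\infty$ and $\log m=o(\Lambda)$. Also $np/m\le\lambda^2/\kappa=o(\lambda^2)$.

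\noindent\textbf{Step 1: Realignment does not help.}
Fix $\zeta>0$. Suppose that some such estimate has an update with $Q_i^+=R\ne I$ for all $i$ in a set $B$ of size at least $\zeta n$. Summing the optimality conditions over $B$, we find $a\ne b$ with $\sum_{i\in B}(e_a-e_b)^\top(LQ)_ie_b\ge0$. Hence
\[
\sum_{i\in B}\bigl(g_i(T)-g_i(T^c)\bigr)\ge-\epsilon\lambda|B|
\qquad\text{or}\qquad
\sum_{i\in B}\sum_j(e_a-e_b)^\top W_{ij}Q_je_b\ge\epsilon\lambda|B| .
\]
Fix $B$, $a$, $b$ and the column $Qe_b$. The first sum has mean at most $-(2\epsilon-1/n)\lambda|B|$, and the second is centered. Grouping by pairs and applying \eqref{eq:bennett}, the two events have probabilities at most $e^{-c\zeta n\lambda}$ and $e^{-c\zeta n\Lambda}$. There are at most $2^n$ events of the first kind and $2^nm^{n+2}$ of the second. With probability tending to one, none occurs.

Thus every $R\ne I$ appears in only $o(n)$ blocks of any update. By Markov's inequality, it now suffices to construct $Q$ and transpositions $\tau_i$ such that
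\begin{equation}\label{eq:goal}
\PP\bigl(\langle(LQ)_i,\tau_i-I\rangle>0\bigr)\to1
\end{equation}
uniformly over all but $o(n)$ of the indices $i\notin T$.

\noindent\textbf{Step 2: Construction for (b).}
Choose the $\tau_i$ independently and uniformly. Each $i\notin T$ sends a request to each of its observed neighbors $j\in T$. It asks that $Q_je_b=L_{ij}^\top\tau_ie_b$ for the two points $b$ moved by $\tau_i$. A request occupies two rows and two columns of $Q_j$. Grant it if it shares no row or column with another request to $j$. Then complete each $Q_j$ to a permutation.

Given $L$, the rows of a request form a uniform pair, and so do its columns. Two requests to $j$ therefore conflict with probability at most $8/m$. Since $p|T|\le2\lambda$, the expected number of refused requests from $i$ is at most $2\lambda\cdot8np/m=o(\lambda)$.

A granted request contributes $2$ to $\langle(LQ)_i,\tau_i-I\rangle$, and a refused one contributes at least $-2$. The number of requests is $a_i(T)=\delta np+o_{\PP}(\lambda)$. The indices $j\notin T$ contribute a sum with mean $-2(1-\delta)\lambda+O(1)$ and variance $O(\lambda+np/m)=o(\lambda^2)$. The total is
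\[
2np\bigl(\delta-(1-\delta)\pi_0\bigr)+o_{\PP}(\lambda)=2\epsilon\lambda+o_{\PP}(\lambda).
\]
This proves \eqref{eq:goal} in case (b).

\noindent\textbf{Step 3: Construction for (a).}
Since $\Gamma\le3m\gamma$, we have $m\to\infty$. Split $T^c$ into as many classes of size $s=\lceil2|T^c|/m\rceil$ as possible. There are at most $m/2$ classes, and fewer than $2n/m=o(n)$ indices are left over. Label the classes $b=2,3,\dots$, and let $\tau_i$ exchange $1$ and $b$ for $i$ in class $b$.

For $j\in T$, set $Q_je_1=e_1$. Then, for each class $b$ in turn, set $Q_je_b=e_a$, where $a$ is the least unused row that maximizes
\[
N_a=\bigl|\{i\text{ in class }b:(W_{ij})_{1a}=1\}\bigr|
\]
among the unused rows. Complete $Q_j$ by a fixed rule. At each stage at least $m/2$ rows are unused, and the set of these rows is independent of the current counts. The counts are coordinates of a multinomial vector, and each is $\mathrm{Binomial}(s,\rho/m)$. Put $\omega=11/\delta$, $v=s\rho/m$ and $y=\omega\theta s$. We claim that
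\begin{equation}\label{eq:max}
\EE\max_{a\text{ unused}}N_a\ge v+y .
\end{equation}

\noindent\textbf{Step 4: Proof of \eqref{eq:max}.}
Condition on the set of unused rows. For large $C_\delta$ and $n$, we have $v+y\le s\rho/40$. If $v+y\le1/2$, the claim holds because the maximum is at least one with probability at least $1-e^{-s\rho/2}\ge\min\{1/2,s\rho/4\}$.

Suppose that $v+y>1/2$. Then $s>20$, and so $s\le4n/m$. Put $y'=4(y+\sqrt v)\ge2$ and choose an integer $l\in[v+y',v+2y']$. Then $l\le20(v+y)\le s/2$. Let $\phi(z)=z\log(1+z/v)$. This function is increasing, $\phi(\sqrt v)\le1$, and $\phi(rz)\le r^2\phi(z)$ for $r\ge1$. Bounding relative entropy by its symmetrization gives
\[
s\,\KL(l/s\,\Vert\,\rho/m)\le2\phi(l-v)\le512\,(1+\phi(y)).
\]
Moreover, by \eqref{eq:concave},
\[
\phi(y)\le\omega\theta s\log(1+2\omega m\pi_0)\le\frac{8\omega^2\Lambda}m=\frac{8\omega^2\log m}\Gamma .
\]
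The inequality of Zubkov and Serov \cite{ZS} states that $\PP(N_a\ge l)\ge1-\Phi(\sqrt{2s\KL(l/s\Vert\rho/m)})$ for integers $v\le l<s$, where $\Phi$ is the standard normal distribution function. For large $C_\delta$, it follows that $\PP(N_a\ge l)\ge cm^{-1/2}$.

For multinomial counts, the events $\{N_a\ge l\}$ are pairwise negatively correlated. By Chebyshev's inequality, one of them occurs at an unused row with probability at least $1/2$, for large $n$. The maximum is always at least one fixed count $N_a$, and $\EE|N_a-v|\le\sqrt v$. Hence $\EE\max N_a-v\ge y'/2-\sqrt v\ge y$.

\noindent\textbf{Step 5: Conclusion for (a).}
Fix $i$ in class $b$. Put $H_j=W_{ij}Q_j$ and
\[
Z_j=\langle H_j,\tau_i-I\rangle=(H_j)_{1b}+(H_j)_{b1}-(H_j)_{11}-(H_j)_{bb}.
\]
The $Z_j$, $j\neq i$, depend on disjoint sets of pairs and are therefore independent. For $j\notin T$ they are centered, with variance $O(p/m)$.

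Let $j\in T$. The members of a class are exchangeable, so \eqref{eq:max} gives $q:=\EE(H_j)_{1b}\ge\rho/m+\omega\theta$. Also $\EE(H_j)_{11}=\rho/m$. Condition on the first rows of all $W_{i'j}$ with $i'\notin T$. These rows determine $Q_j$. If $H_j\ne0$, then $H_j$ is conditionally uniform among the permutations with its first row. The conditional mean of $(H_j)_{b1}-(H_j)_{bb}$ is thus $((H_j)_{1b}-(H_j)_{11})/(m-1)$. It follows that
\[
\EE Z_j=\frac m{m-1}\Bigl(q-\frac\rho m\Bigr),\qquad \EE Z_j^2\le Cq .
\]
For large $n$, the sum $\sum_jZ_j$ therefore has mean $\bar z\ge\omega\theta|T|\ge10\lambda$ and variance $O(\bar z+np/m)=o(\bar z^2)$. It exceeds $5\lambda$ with probability tending to one. The uncorrupted measurements contribute at least $-2g_i([n])$, which is at least $-4\lambda$ with probability tending to one. This proves \eqref{eq:goal}.
\end{proof}

\subsection{Uniform-in-Iteration Recovery and the Exact-Recovery Threshold}

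The estimates in Theorem~\ref{th:converse} are built from the measurements. An independent start avoids them, because its first update lands in the smaller basin.

\begin{theorem}[Trajectories]\label{th:trajectory}
Under Assumption~\ref{ass}, with probability $1-O(n^{-1/2})$, we have $\xi\le e^{-c\kappa}$ and the following statements hold.
\begin{enumerate}
\item[(a)] Every trajectory with $\delta_0\le\delta_\star$ satisfies $\delta_k\le(C\gamma)^k\delta_0+2\xi$ for all $k\ge0$.
\item[(b)] If $\Gamma\le\gamma_0$, every trajectory with $\delta_0\le1/2-\epsilon$ satisfies $\delta_k\le(C\Gamma)^k\delta_0+2\xi$ for all $k\ge0$.
\item[(c)] For a given estimate $Q^{(0)}$ as in Theorem~\ref{th:independent}, every trajectory from $Q^{(0)}$ satisfies $\delta_k\le(C\gamma)^{k-1}e^{-c\kappa}+2\xi$ for all $k\ge1$.
\end{enumerate}
In each case, $\delta_k\le2\xi\le\delta_\star$ for all $k\ge k_n$.
\end{theorem}

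\begin{proof}
Take $\gamma_0$ so small that the relevant factor in Theorem~\ref{th:main} is at most $1/2$. By \eqref{eq:floor}, $\xi\le\delta_\star/4$, so the corresponding basin is invariant. Iterating \eqref{eq:localbasin} gives (a), and iterating \eqref{eq:global} gives (b). Part (c) follows from Theorem~\ref{th:independent} and (a). For $k\ge k_n$ we obtain $n\delta_k<1+2|B_0|$, and $n\delta_k$ is an integer.
\end{proof}

To obtain the exact floor, we compare the late iterates with the update of the ground truth. This follows the general strategy of \cite{GZ}.

\begin{theorem}[Sharp error floor]\label{th:exponent}
Suppose that $\gamma\to0$, fix $\alpha\in(0,1)$, and let $\cI$ be as in \eqref{eq:I}. With probability tending to one, the following statements hold.
\begin{enumerate}
\item[(a)] Every trajectory with $\delta_0\le\delta_\star$ satisfies $\delta_k\le e^{-(1-\alpha)\cI}$ for all $k\ge2k_n$. If $\cI\ge(1+\alpha)\log n$, then $\delta_k=0$ for these $k$.
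\item[(b)] If $\cI\le(1-\alpha)\log n$, the ground truth has an update with error at least $e^{-(1+\alpha)\cI}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $B_1=\{i:\max_{R\ne I}V_i(R)\ge-8\eta\lambda\}$. By Proposition~\ref{prop:oracle}, we can fix $\eta$ so small that $\PP(i\in B_1)\le e^{-(1-\alpha/2)\cI}$ for large $n$. Since $\cI\to\infty$, Markov's inequality gives $2|B_1|\le ne^{-(1-\alpha)\cI}$ with probability tending to one. We work also on the events of Lemma~\ref{lem:patterns} and Theorem~\ref{th:trajectory} for this $\eta$.

Let $Q$ be an iterate with index $k\ge k_n$, and let $T$ be its error set. By \eqref{eq:floor}, $\delta=|T|/n\le\eta(1+\mu)^{-2}$. Put
\[
\Delta_i=(LQ)_i-\sum_jL_{ij}=\sum_{j\in T}L_{ij}(Q_j-I).
\]
If $\delta\le\eta\pi_0$, then \eqref{E} gives $\|\Delta_i\|_{\max}\le a_i(T)<2\eta\lambda$. Otherwise $\mu=m$ and $\eta\pi_0\le\delta\le m^{-2}$. Since $W_{ij}(Q_j-I)=\bW_{ij}(Q_j-I)$, inequalities \eqref{A}, \eqref{B} and \eqref{D} then give $\|\Delta_i\|_{\max}<4\eta\lambda$. In either case at most $C\gamma|T|$ indices are exceptional.

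At every other index, $|\langle\Delta_i,R-I\rangle|\le8\eta\lambda\,d(R)$ for all $R$, so $Q_i^+=I$ unless $i\in B_1$. Thus $n\delta_{k+1}\le n\delta_k/2+|B_1|$ for $k\ge k_n$. It follows that $n\delta_k\le2|B_1|$ for $k\ge2k_n$, which proves the first claim of (a). Applying it with $\alpha/3$ in place of $\alpha$ gives $\delta_k<1/n$ when $\cI\ge(1+\alpha)\log n$.

For (b), fix a transposition $\tau$. The set $\{i:V_i(\tau)\ge0\}$ is local. By Proposition~\ref{prop:oracle}, it contains each $i$ with probability at least $q=e^{-(1+\alpha/2)\cI}$, and $nq\ge n^{\alpha/2}$. By Lemma~\ref{lem:local}, its size is at least $nq/2\ge ne^{-(1+\alpha)\cI}$ with probability tending to one. At each of its indices, a maximizer other than $I$ may be chosen. All blocks outside $B_0$ are updated to $I$ and $\xi<1/2$, so realignment does not reduce the error.
\end{proof}

\begin{remark}
The threshold $\cI=\log n$ concerns recovery under arbitrary tie-breaking. For $m=2$ we have $M(t)=\cosh t$ and $\cI=np(1-\sqrt{1-\pi_0^2})$. The threshold is then the information-theoretic one for the censored block model \cite{HWX}. If $m\pi_0\to\infty$, taking $e^t=\sqrt{m\pi_0}$ gives $\cI\sim np\pi_0$. The threshold is again optimal among all estimators, since below it some vertex has no uncorrupted measurement. We do not claim such optimality in other regimes.
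\end{remark}

\subsection{Spectral Initialization}

A spectral estimate depends on the measurements, so Theorem~\ref{th:independent} does not apply to it. Column updates bridge the gap. A wrong column has entropy only $\log m$, and for this reason they contract on the whole majority basin for every $m$. It remains to confine the errors of all $m$ columns to one small set of blocks. For this we use a core construction of the kind introduced by Alon and Kahale \cite{AK}.

\begin{theorem}[Column updates enter the smaller basin]\label{th:columns}
Under Assumption~\ref{ass}, the following holds with probability $1-O(n^{-1/2})$. Let $X$ be any block column as in Section~\ref{sec:ppm}. Suppose that each column of $X$ agrees with the same column of $P$ in at least $(1/2+\epsilon)n$ blocks. After $2k_n$ column updates, at most $e^{-c\kappa}n$ blocks differ from those of $P$.
\end{theorem}

\begin{proof}
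Work on the event of Lemma~\ref{lem:patterns} and on $\{|B_0|\le e^{-c\kappa}n\}$. Let $T_b$ and $T_b^+$ be the sets of blocks whose column $b$ is wrong before and after a column update. By \eqref{A}--\eqref{C} and Lemma~\ref{lem:gap}(i), we have $|T_b^+|\le|T_b|/2+|B_0|$ whenever $|T_b|\le(1/2-\epsilon)n$. This last condition persists by \eqref{eq:floor}. From step $k_n$ on, therefore, $|T_b|\le2|B_0|$ for every $b$.

If $\mu=m$, the number of wrong blocks is at most $2m|B_0|\le2m(1+m)^{-c/\gamma}n\le e^{-c\kappa/2}n$, as required.

If $\mu=1/\pi_0$, then \eqref{eq:floor} gives $2|B_0|\le\eta\pi_0n$. By \eqref{E}, every set $T$ with $|T|\le2|B_0|$ satisfies
\begin{equation}\label{eq:expand}
\bigl|\{i:a_i(T)\ge2\eta\lambda\}\bigr|\le|T|/3 .
\end{equation}
Start from $H=B_0$. As long as some $i\notin H$ has $a_i(H)\ge2\eta\lambda$, add one such index to $H$. If $B_0$ is empty, nothing is added. Otherwise the process stops before $|H|=2|B_0|$, since at that size the $|H|/2$ added indices would contradict \eqref{eq:expand}.

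Let $i\notin H$. Since $i\notin B_0$, the vector $\sum_jL_{ij}e_b$ has gap larger than $(1-3\eta)\lambda$ at $b$. Each observed neighbor in $T_b$ lowers this gap by at most $2$. If $a_i(T_b\setminus H)<2\eta\lambda$, then $a_i(T_b)<4\eta\lambda$, and the gap stays above $(1-11\eta)\lambda>0$. Thus \eqref{eq:expand} gives $|T_b^+\setminus H|\le|T_b\setminus H|/3$. After $k_n$ further steps, $T_b\subseteq H$ for every $b$, and $|H|\le2|B_0|$.
\end{proof}

\begin{corollary}[End-to-end recovery]\label{cor:end}
There are absolute constants $c,C_0>0$ with the following property. Suppose that $np\pi_0^2\ge C_0$ and $m\le e^n$, and start PPM from the initializer of Section~\ref{sec:ppm}. With probability $1-O(n^{-1/2})$,
\[
\sup_{k\ge0}\delta_k\le\exp\bigl(-c\min\{m\,np\pi_0^2,\,np\pi_0\}\bigr).
\]
If $\kappa\to\infty$, the conclusions of Theorem~\ref{th:exponent}(a) hold for this trajectory with probability tending to one. In particular, recovery is exact after $2k_n$ updates when $\cI\ge(1+\alpha)\log n$.
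\end{corollary}

\begin{proof}
Take $\epsilon=1/4$ and $\beta=1$. Assumption~\ref{ass} holds by \eqref{eq:factors}. The matrix $p\one_n\one_n^\top\otimes K$ is positive semidefinite of rank $m$, and its least nonzero eigenvalue is $\lambda$. Its range is spanned by the indicators of the sets $S_b=[n]\times\{b\}$. Let $\Pi$ be the projector onto this range. Lemma~\ref{lem:norm} and the Davis--Kahan theorem give $\|\widehat\Pi-\Pi\|\le C/\sqrt{np\pi_0^2}$.

We use the following guarantee \cite[Theorem~3.2, with Proposition~2.6 and Lemma~2.10]{Sinop}. Suppose that $\Pi$ projects onto the span of the indicators of disjoint sets $S_1,\dots,S_m$, and that $\widehat\Pi$ is a rank-$m$ orthogonal projector with $\|\widehat\Pi-\Pi\|\le\zeta$. Then, after relabeling, the output of Sinop's algorithm satisfies $|\widehat S_b\triangle S_b|\le C\zeta|\widehat S_b\cup S_b|$ for every $b$, with $C$ absolute.

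For large $C_0$ we obtain $|\widehat S_b\triangle S_b|\le n/4$. Up to one common permutation of the columns, each column of $X$ is then correct in at least $3n/4$ blocks. Theorem~\ref{th:columns} and \eqref{eq:floor} give $\delta_0\le e^{-c\kappa}\le\delta_\star$, and Theorem~\ref{th:trajectory}(a) gives the first claim. Finally, $\mu\le\kappa$, so $\gamma\le\log(1+\kappa)/\kappa\to0$ when $\kappa\to\infty$. Theorem~\ref{th:exponent} then applies.
\end{proof}

As a condition valid for all $m$, the hypothesis $np\pi_0^2\ge C_0$ is optimal up to the constant. For $m=2$, no estimator correlates with the ground truth when $np\pi_0^2$ is a constant below one \cite{PW}.

\begin{remark}[Other corruption laws]
Uniformity of the $U_{ij}$ is used only in Lemma~\ref{lem:mgf}, Proposition~\ref{prop:oracle}, and Theorems~\ref{th:converse} and~\ref{th:exponent}. Theorems~\ref{th:independent}, \ref{th:main}, \ref{th:trajectory} and~\ref{th:columns}, and the first claim of Corollary~\ref{cor:end}, hold with the same proofs for any independent permutation-valued corruptions with mean $m^{-1}\one\one^\top$.
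\end{remark}

\end{document}
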